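\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\newcommand{\KK}{\mathbb K}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}

\title{Geometry of Equivariant Linear Networks:\\ Irreducible Components beyond Semisimple Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

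\begin{document}
\maketitle

\begin{abstract}
The equivariant linear maps of bounded rank between two representations of a group form an algebraic variety. Its irreducible components are known for semisimple actions, where they are products of determinantal varieties. We classify the components, over $\RR$ and over $\CC$, for every group generated by a semisimple action and one arbitrary transformation commuting with it. This includes all linear actions of cyclic groups, of one-parameter groups, and of their products with compact groups. The components are indexed by partitions that satisfy explicit inequalities. We compute their dimensions and give, for each of them, a network whose function space is Zariski dense in it. For Jordan blocks of equal size we compute the degrees, which in particular proves a conjecture of Kohn, Sattelberger, and Shahverdi. Finally, we show that with two commuting unipotent transformations every affine cone occurs, up to a linear factor.
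\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Designing an equivariant neural network involves choosing how the group acts on the hidden layers. For linear networks, this choice has a geometric meaning. Let a group $G$ act linearly on an input space $V$ and an output space $W$. The equivariant functions that a fully-connected linear network with bottleneck width $r$ can express form the variety
\[
\cE^G_r(V,W)=\{f\in\Hom_G(V,W)\mid \rank f\le r\}.
\]
A polynomially parameterized architecture has an irreducible function space. If that space is contained in $\cE^G_r(V,W)$, it therefore lies in a single irreducible component.

Kohn, Sattelberger, and Shahverdi \cite[Theorems 4.2 and 4.8]{KSS} determined these components when $V=W$ and $G$ is generated by a permutation matrix. Their argument diagonalizes the action. Many natural symmetries cannot be diagonalized: shears, translations acting on polynomials or on moments, and the symmetry that defines causal convolutions of finite signals. For such actions, equivariant maps of the same rank can have images of different Jordan types, and one type may or may not be a limit of another.

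\bigskip
\noindent{\bf Main results.} We determine the irreducible components of $\cE^G_r(V,W)$ whenever $G$ is generated by a subgroup acting semisimply and one further element, or one-parameter group, commuting with it (Theorem~\ref{thm:main}). Nothing is assumed about the Jordan form of that element, and $V$ and $W$ may differ.

The essential case is that of maps intertwining two nilpotent operators. Let $v_k$ and $w_k$ count their Jordan blocks of size at least $k$, and let $r\le\sum_k\min(v_k,w_k)$. The components then correspond to the partitions $a_1\ge a_2\ge\cdots$ of $r$ with $a_k\le\min(v_k,w_k)$ such that, for all $i<j$,
\begin{equation}\label{eq:intro}
a_i-a_j\ \le\
\begin{cases}
\max(v_i-v_j,\,w_i-w_j)&\text{if } v_i-v_j\ne w_i-w_j,\\
v_i-v_j+1&\text{if } v_i-v_j= w_i-w_j.
\end{cases}
\end{equation}
The component of $a$ has dimension $\sum_k a_k(v_k+w_k-a_k)$. It is the Zariski closure of the function space of a network whose hidden layer has $a_k$ Jordan blocks of size at least $k$.

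For Jordan blocks of equal size, we prove a product formula for the degree (Theorem~\ref{thm:degree}). It applies to all compact groups and contains \cite[Conjecture 4.13]{KSS}. We also show that a second commuting transformation cannot be allowed: for $G=\ZZ^2$, the variety $\cE^G_r(V,W)$ can be the product of an arbitrary cone with a vector space (Theorem~\ref{thm:universal}).

\bigskip
\noindent{\bf Related work.} For semisimple actions, the decomposition in \cite{KSS} extends by Schur's lemma. For finite groups, \^Ong and B\"okman \cite{OB} label components by maximal subrepresentations of bounded dimension in their study of attention layers. Hoyos et al.\ \cite{Hoyos} prove blockwise Eckart--Young theorems for non-abelian groups, and Duan and Mont\'ufar \cite{DM} study the loss of rank-bounded invariant networks. We regard the semisimple case of Theorem~\ref{thm:main} as known. Our contribution is the treatment of arbitrary Jordan blocks.

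The closest work on nilpotent operators concerns their varieties of invariant subspaces. Shayman \cite{Shayman} stratified these by Jordan type, and Digalaki \cite{Digalaki} classified their components. This is the one-sided version of our problem, in which $V$ has so many long blocks that it imposes no condition. In the two-sided problem, the image has to be deformed as a subspace of $W$ and as a quotient of $V$ at the same time. Example~\ref{ex:first} shows that this can be impossible even if each deformation exists separately.

For blocks of equal size and a rectangular partition $a$, the varieties we consider are principal components of jet schemes of determinantal varieties. In that case, the complex degree formula follows from the Hilbert series computed by Xu and Zuo \cite{XZ}, which extends a result of Ghorpade, Jonov, and Sethuraman \cite{GJS}. Theorem~\ref{thm:universal} is in the spirit of Reineke's theorem that every projective variety is a quiver Grassmannian \cite{Reineke}.

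\bigskip
\noindent{\bf Notation.} The ground field $\KK$ is $\RR$ or $\CC$, and all representations are finite-dimensional. Varieties are sets of $\KK$-points with the Zariski topology. The degree of a real variety is that of its complex Zariski closure. Partitions are padded with zeros. For a finitely supported sequence $b=(b_1,b_2,\dots)$ and a set $Y$ of positive integers, we put $|b|=\sum_kb_k$ and $b(Y)=\sum_{k\in Y}b_k$. We write $\nu_Y(n)$ for the number of elements of $Y$ that are at most $n$, and $z_+=\max(z,0)$. For a vector $u$ and a linear form $\eta$, the symbol $u\eta$ denotes the map $z\mapsto u\,\eta(z)$.

\bigskip
\noindent{\bf Outline.} Section~\ref{sec:prelim} gives examples and reduces the problem to nilpotent operators. Section~\ref{sec:nilp} solves it for those. Section~\ref{sec:groups} deduces the main theorem and treats degrees, network design, and two commuting generators. Section~\ref{sec:outlook} lists what remains open.

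\section{Warm-up and preliminaries}\label{sec:prelim}

\subsection{Warm-up examples}

Let $J_n$ be the nilpotent Jordan block with basis $e,te,\dots,t^{n-1}e$, where $t^ne=0$. In both examples, $G$ is generated by the shear $1+t$, and $r=2$.

\begin{example}\label{ex:first}
Let $V=W=J_2\oplus J_1$. The equivariant maps are the matrices
\[
\begin{pmatrix}\alpha&0&0\\ \beta&\alpha&\varepsilon\\ \gamma&0&\zeta\end{pmatrix},
\]
with determinant $\alpha^2\zeta$. Hence $\cE_2^G(V,W)$ has two components. The general map in $\{\zeta=0\}$ has image $J_2$, and the general map in $\{\alpha=0\}$ has image $J_1\oplus J_1$. The latter is a separate component although the subspace $\ker t\cong J_1\oplus J_1$ of $W$ is a limit of invariant subspaces isomorphic to $J_2$, and although the dual statement holds for quotients of $V$.
\end{example}

\begin{example}\label{ex:second}
Let $V=J_2\oplus J_2$ and $W=J_2\oplus J_1$. An equivariant map is given by two arbitrary vectors of $W$. It has rank at most two if and only if their classes in the plane $W/tW$ are linearly dependent. Thus $\cE^G_2(V,W)$ is an irreducible quadric. This time, the maps with image $J_1\oplus J_1$ do not form a component.
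\end{example}

\subsection{Reduction to nilpotent operators}

\begin{definition}
Let $\cA\subset\End(V\oplus W)$ be the linear span of the action of $G$. The pair $(V,W)$ is \emph{almost semisimple} if the algebra $\cA$ is generated by a semisimple unital subalgebra $\cA_0$ and a nilpotent element $t$ that commutes with $\cA_0$.
\end{definition}

\begin{lemma}\label{lem:groups}
Suppose that $G$ is generated by a subgroup $G_0$ acting semisimply on $V$ and $W$, and by a cyclic or continuous one-parameter group commuting with $G_0$. Then $(V,W)$ is almost semisimple.
\end{lemma}

\begin{proof}
The cyclic or one-parameter group spans an algebra $\KK[\xi]$, where $\xi$ is its generator or infinitesimal generator. Let $\xi=\xi_s+t$ be the additive Jordan decomposition. Both summands lie in $\KK[\xi]$. The algebra $\cA_0$ generated by $G_0$ and $\xi_s$ is a quotient of a tensor product of two semisimple algebras in characteristic zero, so it is semisimple.
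\end{proof}

Let $(V,W)$ be almost semisimple, and let $S_\rho$ run through the simple $\cA_0$-modules. Put
\[
s_\rho=\dim_\KK S_\rho,\qquad D_\rho=\End_{\cA_0}(S_\rho),\qquad \delta_\rho=\dim_\KK D_\rho .
\]
The division algebra $D_\rho$ is $\RR$, $\CC$, or $\HH$. The multiplicity space $V_\rho=\Hom_{\cA_0}(S_\rho,V)$ is a right $D_\rho$-vector space on which $t$ acts linearly, and $V=\bigoplus_\rho V_\rho\otimes_{D_\rho}S_\rho$. The same holds for $W$. Schur's lemma gives
\begin{equation}\label{eq:schur}
\Hom_G(V,W)=\prod_\rho\Hom_{D_\rho[t]}(V_\rho,W_\rho),\qquad
\rank f=\sum_\rho s_\rho\rank_{D_\rho}f_\rho .
\end{equation}

\subsection{Stratification by the type of the image}

From here until the end of Section~\ref{sec:nilp}, we study one factor of \eqref{eq:schur} and drop the index $\rho$. A \emph{module} is a finite-dimensional right $D$-vector space with a nilpotent linear operator $t$, and $\Hom$ denotes $D$-linear maps that commute with $t$. Ranks of maps and dimensions of subspaces of modules are taken over $D$.

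Every module $X$ is a direct sum of Jordan blocks. Its \emph{Weyr sequence} is the partition $(x_k)$ where $x_k$ counts the blocks of size at least $k$. Equivalently,
\[
x_k=\dim(t^{k-1}X\cap\ker t)=\dim(t^{k-1}X/t^kX).
\]
Thus a module is isomorphic to a submodule of $X$, or to a quotient of $X$, exactly when its Weyr sequence is termwise at most $(x_k)$. The module $t^mX$ has Weyr sequence $(x_{m+1},x_{m+2},\dots)$. Counting block by block gives $\dim_\KK\Hom(X,X')=\delta\sum_kx_kx'_k$. The space $X^*$ of $D$-linear forms, with the operator $\eta\mapsto\eta t$, is a module over the opposite division algebra and has the same Weyr sequence as $X$.

Let $v,w$ be the Weyr sequences of $V,W$. A \emph{type} is a partition $a$ with $a\le\min(v,w)$ termwise. To a type we always attach the two sequences
\[
b=w-a,\qquad c=v-a,
\]
which need not be monotone. Let $N_a$ be the module with Weyr sequence $a$. Let $\cC_a^\circ\subset\Hom(V,W)$ be the set of maps with image isomorphic to $N_a$, and let $\cC_a$ be its closure. Transposition $\Hom(V,W)\cong\Hom(W^*,V^*)$ preserves these sets and exchanges $b$ and $c$. We refer to this as \emph{duality}.

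\begin{lemma}\label{lem:strata}
The variety $\cC_a$ is the closure of the image of the composition map
\begin{equation}\label{eq:param}
\Hom(N_a,W)\times\Hom(V,N_a)\to\Hom(V,W),\qquad(\iota,\pi)\mapsto\iota\pi .
\end{equation}
It is irreducible, it determines $a$, and
\begin{equation}\label{eq:dim}
\dim\cC_a=\delta\sum_ka_k(v_k+w_k-a_k)=\delta\sum_k(v_kw_k-b_kc_k).
\end{equation}
\end{lemma}

\begin{proof}
The pairs with $\iota$ injective and $\pi$ surjective form a dense open subset of a vector space. This set maps onto $\cC_a^\circ$, and its fibers are free orbits of the automorphism group of $N_a$, which has dimension $\delta\sum a_k^2$. This gives the first claim, irreducibility, and \eqref{eq:dim}. The maximal rank of $t^kf$ for $f\in\cC_a$ is $\sum_{i>k}a_i$, so $\cC_a$ determines $a$.
\end{proof}

\section{Equivariance under a nilpotent operator}\label{sec:nilp}

The maps of rank at most $r$ form the union of the $\cC_a$ with $|a|\le r$. We have to decide which of these varieties are maximal.

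\begin{definition}
A pair of indices $i<j$ is \emph{bad} for the type $a$ if $b_j-b_i$ and $c_j-c_i$ are both positive and are not both equal to $1$. A type without bad pairs is \emph{balanced}.
\end{definition}

Being balanced is a restatement of \eqref{eq:intro}. The type $(2,0)$ is balanced in Example~\ref{ex:first}, where $b=c=(0,1)$. It is not balanced in Example~\ref{ex:second}, where $b=(0,1)$ and $c=(0,2)$.

We first show that the rank can always be raised.

\begin{lemma}\label{lem:raise}
If $a\ne\min(v,w)$, then $\cC_a\subset\cC_{\tilde a}$ for a type $\tilde a$ with $|\tilde a|=|a|+1$.
\end{lemma}

\begin{proof}
Let $j$ be the first index with $a_j<\min(v_j,w_j)$. Increasing $a_j$ by one gives a type $\tilde a$. Let $f\in\cC_a^\circ$ have image $N$. Since $w_j>a_j$, there is $x\in W$ with $t^jx=0$ and $t^{j-1}x\notin t^{j-1}N$. Let $W'$ be the submodule generated by $N$ and $x$. Then $t^jW'=t^jN$ and $\dim t^{j-1}W'=\dim t^{j-1}N+1$. Hence its Weyr sequence satisfies $w'_k=\tilde a_k$ for $k\ge j$. For $k<j$, we have $a_k\le w'_k\le w_k$. It follows that $\min(v,w')=\tilde a$. The maps of maximal rank in the vector space $\Hom(V,W')$ therefore lie in $\cC^\circ_{\tilde a}$. They are dense in that space, which contains $f$.
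\end{proof}

\subsection{Generic embeddings}

Let $Y$ be a finite set of positive integers. Define
\[
U_Y(J_n)=J_n\cap\ker t^{\nu_Y(n)}=t^{\,n-\nu_Y(n)}J_n ,
\]
and extend this to direct sums of blocks. Every homomorphism $J_n\to J_{n'}$ respects these submodules: use the first description if $n\le n'$ and the second if $n\ge n'$. So $U_Y(X)$ does not depend on the decomposition of $X$, and all homomorphisms respect it. These are the classical fully invariant submodules, cf.\ \cite{Kaplansky}. If $X$ has Weyr sequence $x$, then $\dim U_Y(X)=x(Y)$.

Write $Z\preceq Y$ if $|Z|=|Y|$ and $\nu_Z\ge\nu_Y$. In this case $U_Y(X)\subset U_Z(X)$. Put
\[
\mu_Y(b)=\min_{Z\preceq Y}b(Z).
\]

\begin{lemma}\label{lem:generic}
Let $N=N_a$. For every embedding $\iota\colon N\to W$ and every $Y$, the image of $U_Y(W)$ in $W/\iota N$ has dimension at most $\mu_Y(b)$. Equality holds for all $Y$ on a non-empty open subset of $\Hom(N,W)$.
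\end{lemma}

\begin{proof}
For $Z\preceq Y$, the image in question is contained in the image of $U_Z(W)/\iota U_Z(N)$. This quotient has dimension $b(Z)$, which gives the bound. The dimension of $\iota N+U_Y(W)$ is lower semicontinuous in $\iota$, and only finitely many subspaces $U_Y(W)$ occur. It therefore suffices to find one embedding that attains all the bounds.

For $h\ge1$, let $P_h=\{k\mid b_k\ge h\}$. We use two standard facts on matroids \cite{Oxley}. The sets $Z\preceq Y$ are the bases of the transversal matroid of the intervals $\{1,\dots,y\}$, $y\in Y$. By the defect form of Hall's theorem, a set $Q$ has rank $|Y|-\max_{n\ge0}(\nu_Y(n)-\nu_Q(n))$ in it. The complements of the $P_h$ form a chain, so by successive basis extension some basis $Z$ meets each of them in a maximal independent subset. Since $b(Z)=\sum_h|Z\cap P_h|$, we obtain
\begin{equation}\label{eq:greedy}
\mu_Y(b)\le\sum_{h\ge1}\ \max_{n\ge0}\big(\nu_Y(n)+\nu_{P_h}(n)-n\big).
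\end{equation}

Let $P$ be a non-empty set among the $P_h$. Write it as a union of intervals $\{l_k+1,\dots,n_k\}$ with $0\le l_1<n_1<l_2<\dots<n_d$. Put $N_P=\bigoplus J_{l_k}$ and $W_P=\bigoplus J_{n_k}$. Their Weyr sequences differ by the indicator sequence of $P$. Let $e_1,\dots,e_d$ be the generators of the blocks of $W_P$, and let $e_0=0$. The element $t^{n_k-l_k}e_k-e_{k-1}$ is killed by $t^{l_k}$. Sending the generator of $J_{l_k}$ to it defines a map $N_P\to W_P$.

The cokernel is generated by $e_d$ and killed by $t^{|P|}$. As $|P|=\dim W_P-\dim N_P$, the map is injective with cokernel $J_{|P|}$. In the cokernel, $e_k$ generates the submodule of dimension $\nu_P(n_k)$. So the image of $U_Y(W_P)$ has dimension
\[
\max_k\big(\nu_Y(n_k)+\nu_P(n_k)-n_k\big)_+=\max_{n\ge0}\big(\nu_Y(n)+\nu_P(n)-n\big).
\]
The equality holds because the function on the right weakly increases when $n$ steps onto an element of $P$, and weakly decreases otherwise.

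For $l\ge1$, the module $\bigoplus_hN_{P_h}$ has $(b_{l+1}-b_l)_+$ blocks of size $l$. This is at most $a_l-a_{l+1}$, because $w_l\ge w_{l+1}$. Hence $N\cong N'\oplus\bigoplus_hN_{P_h}$ for some module $N'$. Comparing Weyr sequences gives $W\cong N'\oplus\bigoplus_hW_{P_h}$. For the direct sum of the identity of $N'$ and the maps above, the image of $U_Y(W)$ has dimension equal to the right-hand side of \eqref{eq:greedy}. It thus attains the bound.
\end{proof}

We call an embedding $N\to W$ \emph{generic} if all its restrictions $t^mN\to t^mW$, $m\ge0$, attain their bounds in Lemma~\ref{lem:generic}. Generic embeddings form a non-empty open set, because restriction $\Hom(N,W)\to\Hom(t^mN,t^mW)$ is surjective. Indeed, if $e$ generates a block of size $n>m$ and a homomorphism sends $t^me$ to $t^mx$, then $t^nx=0$, and $e\mapsto x$ extends it. A surjection $\pi\colon V\to N$ is \emph{generic} if $\pi^*\colon N^*\to V^*$ is. Its restrictions $t^mV\to t^mN$ are then generic too, since $(t^mX)^*\cong X^*t^m$ naturally.

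\subsection{Balanced types are maximal}

\begin{proposition}\label{prop:max}
If $a$ is balanced and $\cC_a\subset\cC_{\tilde a}$ with $|\tilde a|=|a|$, then $\tilde a=a$.
\end{proposition}

\begin{proof}
Put $\tilde b=w-\tilde a$ and $\tilde c=v-\tilde a$. By Lemma~\ref{lem:generic} and semicontinuity, the maximum of $\dim(f(V)+U_Y(W))$ on $\cC_a$ is $|a|+\mu_Y(b)$. Hence $\mu_Y(b)\le\mu_Y(\tilde b)$ for all $Y$. Let $\theta$ be any partition. Since $\theta(Z)\ge\theta(Y)$ for $Z\preceq Y$, we have
\[
\sum_k(\theta_k-b_k)_+=\max_Y\big(\theta(Y)-b(Y)\big)=\max_Y\big(\theta(Y)-\mu_Y(b)\big).
\]
The same identity holds for $\tilde b$, and so
\begin{equation}\label{eq:theta}
\sum_k(\theta_k-\tilde b_k)_+\le\sum_k(\theta_k-b_k)_+ .
\end{equation}

Consider the boxes that are removed and added in passing from $a$ to $\tilde a$:
\[
\Omega^-=\{(k,h)\mid\tilde a_k<h\le a_k\},\qquad \Omega^+=\{(k,h)\mid a_k<h\le\tilde a_k\}.
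\]
These sets have the same size. A box $e=(k,h)$ has \emph{index} $k$ and two positive \emph{levels} $\beta(e)=w_k-h+1$ and $\gamma(e)=v_k-h+1$. On $\Omega^-$ we have $\beta(e)>b_k$ and $\gamma(e)>c_k$. On $\Omega^+$ we have $\beta(e)\le b_k$ and $\gamma(e)\le c_k$. Inequality \eqref{eq:theta} says that $\Omega^-$ contains at least as many boxes with $\beta(k,h)\le\theta_k$ as $\Omega^+$ does.

Given a subset of $\Omega^+$, let $\theta_k$ be the largest $\beta$-level among its boxes of index at least $k$, or zero if there are none. For this $\theta$, the last statement yields Hall's condition for matching each box of $\Omega^+$ to a box of $\Omega^-$ of weakly smaller index and $\beta$-level. So there is a bijection $\sigma\colon\Omega^-\to\Omega^+$ that weakly increases both. It increases the index strictly, since no index occurs in both sets. By duality, some bijection weakly increases $\gamma$, whence
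\begin{equation}\label{eq:gamma}
\sum_{e\in\Omega^-}\gamma(e)\le\sum_{e\in\Omega^-}\gamma(\sigma e).
\end{equation}

Let $e$ and $\sigma e$ have indices $i<j$. Then $b_i<\beta(e)\le\beta(\sigma e)\le b_j$. As $(i,j)$ is not bad, one of two cases occurs.
\begin{itemize}
\item We have $c_j\le c_i$. Then $\gamma(\sigma e)<\gamma(e)$.
\item We have $b_j-b_i=c_j-c_i=1$. Then $\beta(\sigma e)=\beta(e)$ and $\gamma(\sigma e)\le\gamma(e)$.
\end{itemize}
By \eqref{eq:gamma}, only the second case occurs, and $\sigma$ preserves both levels. Telescoping the identity $\beta\gamma-(\beta-1)(\gamma-1)=\beta+\gamma-1$ gives
\[
\sum_k(\tilde b_k\tilde c_k-b_kc_k)=\sum_{e\in\Omega^-}(\beta(e)+\gamma(e)-1)-\sum_{e\in\Omega^+}(\beta(e)+\gamma(e)-1)=0 .
\]
By Lemma~\ref{lem:strata}, the irreducible varieties $\cC_a\subset\cC_{\tilde a}$ have the same dimension. They are therefore equal, and $a=\tilde a$.
\end{proof}

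\subsection{Deforming unbalanced types}

For the converse, we perturb the operator $t$ on $N=N_a$ by a map of rank one. We first find vectors that make such a perturbation compatible with $W$.

\begin{lemma}\label{lem:L}
Let $N\subset W$ be generically embedded. Let $1\in Z\subset\{1,\dots,j-1\}$, and put $q=|Z|$ and $p=j-q$. Let $b^-$ be the maximum of $b$ on $Z$ and $b^+$ its minimum on $\{1,\dots,j\}\setminus Z$. Assume that $b^-\le b^+$. Define
\[
L=N\cap t^pW\cap\ker t^q,\qquad L_1=L\cap tN,\qquad L_2=\{u\in L\mid t^{q-1}u\in t^{j-1}N\}.
\]
Then $L\subset U_Z(N)$, and the codimensions in $L$ satisfy
\[
\codim L_1=b^+-b_1,\qquad\codim L_2\ge b_j-b^-,\qquad\codim(L_1\cap L_2)\ge b_j-b_1 .
\]
\end{lemma}

\begin{proof}
For $Y=\{p+1,\dots,j\}$, we have $U_Y(W)=t^pW\cap\ker t^q$. The sets $\preceq Y$ are all the $q$-element subsets of $\{1,\dots,j\}$. So $\mu_Y(b)$ is the sum of the $q$ smallest among $b_1,\dots,b_j$, which is $b(Z)$. Genericity gives $\dim L=w(Y)-b(Z)$. It also shows that the image of the $b(Z)$-dimensional space $U_Z(W)/U_Z(N)$ in $W/N$ has dimension at least $b(Z)$. Thus $N\cap U_Z(W)=U_Z(N)$, and $L\subset U_Z(N)$.

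We repeat the dimension count with $(tN,tW,p-1)$ in place of $(N,W,p)$, with $q-1$ in place of $q$, and with both changes. The relevant ranges of indices for $b$ become $\{2,\dots,j\}$, $\{1,\dots,j-1\}$, and $\{2,\dots,j-1\}$. We get
\begin{align*}
\dim L_1&=w(Y)-\big(b(Z)-b_1+b^+\big),\\
\dim(L\cap\ker t^{q-1})&=w(Y)-w_j-\big(b(Z)-b^-\big),\\
\dim(L_1\cap\ker t^{q-1})&=w(Y)-w_j-\big(b(Z)-b_1\big).
\end{align*}
The first line gives $\codim L_1$. The operator $t^{q-1}$ maps $L_2$ into $t^{j-1}N\cap\ker t$, which has dimension $a_j=w_j-b_j$. Adding $a_j$ to the second and third lines therefore bounds $\dim L_2$ and $\dim(L_1\cap L_2)$ from above, as claimed.
\end{proof}

For a vector $y$ of one module and a linear form $\varphi$ on another, put
\[
\Gamma_\ell(y,\varphi)=\sum_{k=0}^{\ell-1}t^ky\,\varphi t^{\ell-1-k}.
\]
This sum telescopes:
\begin{equation}\label{eq:tele}
t\,\Gamma_\ell(y,\varphi)-\Gamma_\ell(y,\varphi)\,t=t^\ell y\varphi-y\varphi t^\ell .
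\end{equation}

\begin{lemma}\label{lem:perturb}
Suppose that $(1,j)$ is bad with $b_j-b_1\ge2$, and that neither $(1,k)$ nor $(k,j)$ is bad for $1<k<j$. Let $\iota\colon N\to W$ and $\pi\colon V\to N$ be generic. Then there are $p,q\ge1$, $u\in N$, and $\eta\in N^*$ such that:
\begin{enumerate}
\item[(a)] $t^qu=0$, $\ \eta t^p=0$, $\ \iota u\in t^pW$, and $\eta\pi\in V^*t^q$;
\item[(b)] $\eta t^ku=0$ for all $k\ge0$;
\item[(c)] $\eta$ does not vanish on $N\cap\ker t$;
\item[(d)] for real $s\ne0$, the operators $t$ and $t+s\,u\eta$ on $N$ are not similar.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
Z=\{1\}\cup\{k<j\mid c_k>c_1\},\qquad Z'=\{k<j\mid c_k\le c_1\}.
\]
These sets cover $\{1,\dots,j-1\}$ and meet in $\{1\}$. So $q=|Z|$ and $p=|Z'|$ satisfy $p+q=j$. For $k\in Z\setminus\{1\}$, the pair $(1,k)$ is not bad, so $b_k\le b_1+1$. For $k\in Z'\setminus\{1\}$, the pair $(k,j)$ is not bad, so $b_k\ge b_j-1\ge b_1+1$. Hence Lemma~\ref{lem:L} applies to $\iota$ and $Z$. It gives $L\subset U_Z(N)$ with $\codim(L_1\cap L_2)\ge2$.

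The maximum of $c$ on $Z'$ is $c_1$, and $c_k>c_1$ for all other $k\le j$. So Lemma~\ref{lem:L} also applies to $\pi^*$ and $Z'$, with $p$ and $q$ exchanged. It gives $L'\subset U_{Z'}(N^*)$ and two proper subspaces $L'_1,L'_2$. Choose $\eta\in L'\setminus(L'_1\cup L'_2)$. The kernel of $\eta$ on $L$ has codimension at most one, so it contains some $u\notin L_1\cap L_2$. Now (a) holds by the definition of $L$ and $L'$, and (c) holds because $\eta\notin N^*t$.

Property (b) holds for $k=0$ by the choice of $u$. For $k\ge1$, decompose $N$ into blocks. The component of $u$ in a block $J_n$ lies in $t^{n-\nu_Z(n)}J_n$, and $\eta$ vanishes on $t^{\nu_{Z'}(n)}J_n$. Since $\nu_Z(n)+\nu_{Z'}(n)\le n+1$, we get $\eta t^ku=0$.

For (d), recall that adding $y\varphi$ to a linear map raises its rank if $y$ is not in its image and $\varphi$ is not in the image of its transpose. If $u\notin L_1$, this shows that $\rank(t+su\eta)>\rank t$. Otherwise $u\notin L_2$. By (b) and then (a),
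\[
(t+su\eta)^{j-1}=t^{j-1}+s\,\Gamma_{j-1}(u,\eta)=t^{j-1}+s\,(t^{q-1}u)(\eta t^{p-1}).
\]
As $u\notin L_2$ and $\eta\notin L_2'$, this operator has larger rank than $t^{j-1}$.
\end{proof}

\begin{proposition}\label{prop:deform}
If $a$ is not balanced, then $\cC_a\subset\cC_{\tilde a}$ for a type $\tilde a\ne a$ with $|\tilde a|=|a|$.
\end{proposition}

\begin{proof}
Choose a bad pair $(i,j)$ with $j-i$ minimal. By duality, we may assume that $b_j-b_i\ge2$. Let $\iota$ and $\pi$ be generic, and put $m=i-1$. Lemma~\ref{lem:perturb} applies to $t^mV\to t^mN\to t^mW$ and yields $p$, $q$, $\bar u\in t^mN$, and $\bar\eta\in(t^mN)^*$. Write $\bar u=t^mu$, and extend $\bar\eta$ to a linear form $\eta$ on $N$. By (a), there are $x\in W$ and $\psi\in V^*$ with
\begin{equation}\label{eq:lift}
t^{m+q}u=0,\qquad\eta t^{m+p}=0,\qquad\iota t^mu=t^{m+p}x,\qquad\eta t^m\pi=\psi t^{m+q}.
\end{equation}
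By (b), we have $\eta t^ku=0$ for $k\ge m$. By (c), there is $y\in N$ with $t^{m+1}y=0$ and $\eta t^my\ne0$. Adding a linear combination of $ty,\dots,t^my$ to $u$ does not change $t^mu$. The conditions $\eta t^ku=0$ for $0\le k<m$ form an invertible triangular system in the coefficients of this combination. So we may assume that
\begin{equation}\label{eq:orth}
\eta t^ku=0\qquad\text{for all }k\ge0 .
\end{equation}

For real $s$, consider the operators $T_s=t+s\,t^mu\eta$ and $T'_s=t+s\,u\eta t^m$ on $N$, and the linear maps
\[
\iota_s=\iota+s\,\Gamma_{m+p}(x,\eta),\qquad g_s=1-s\,\Gamma_m(u,\eta),\qquad\pi_s=\pi+s\,\Gamma_{m+q}(u,\psi).
\]
They satisfy
\[
t\,\iota_s=\iota_sT_s,\qquad T_s\,g_s=g_sT'_s,\qquad T'_s\,\pi_s=\pi_s\,t .
\]
Indeed, the terms linear in $s$ agree by \eqref{eq:tele} and \eqref{eq:lift}, and the quadratic terms vanish by \eqref{eq:orth}. Hence $f_s=\iota_sg_s\pi_s$ lies in $\Hom(V,W)$, and $f_0=\iota\pi$. For small $s$, the map $\iota_sg_s$ is injective and $\pi_s$ is surjective, with $g_s$ invertible. The image of $f_s$ is then isomorphic to $(N,T_s)$.

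The operator $T_s$ preserves $t^mN$ and induces $t$ on $N/t^mN$. Thus $T_s^mN\subset t^mN$, with equality for small $s$ by semicontinuity of the rank. On this subspace, $T_s$ acts as $t+s\bar u\bar\eta$. By (d), it follows that $T_s$ is not similar to $t$ for small $s\ne0$.

Therefore $\iota\pi$ lies in the union of the $\cC_{\tilde a}$ with $\tilde a\ne a$ and $|\tilde a|=|a|$. Products of generic pairs are dense in the irreducible variety $\cC_a$, so $\cC_a$ is contained in one of these varieties.
\end{proof}

\section{Equivariance under almost semisimple actions}\label{sec:groups}

\subsection{Irreducible components}

We return to representations $V,W$ of $G$ and to the decomposition \eqref{eq:schur}. Let $v^\rho,w^\rho$ be the Weyr sequences of $V_\rho,W_\rho$. For a tuple $\mathbf a=(a^\rho)$ of types, put
\[
\|\mathbf a\|=\sum_\rho s_\rho|a^\rho|,\qquad\cC_{\mathbf a}=\prod_\rho\cC_{a^\rho}.
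\]

\begin{theorem}\label{thm:main}
Let $(V,W)$ be almost semisimple over $\RR$ or $\CC$, and let $r\ge0$. The assignment $\mathbf a\mapsto\cC_{\mathbf a}$ is a bijection onto the set of irreducible components of $\cE^G_r(V,W)$ from the set of tuples of types such that
\begin{enumerate}
\item[(i)] every $a^\rho$ is balanced, and
\item[(ii)] $\|\mathbf a\|\le r$, and $\|\mathbf a\|+s_\rho>r$ for every $\rho$ with $a^\rho\ne\min(v^\rho,w^\rho)$.
\end{enumerate}
The dimension of $\cC_{\mathbf a}$ is $\sum_\rho\delta_\rho\sum_ka^\rho_k(v^\rho_k+w^\rho_k-a^\rho_k)$.
\end{theorem}

\begin{proof}
By \eqref{eq:schur}, the variety $\cE^G_r(V,W)$ is the union of the finitely many $\cC_{\mathbf a}$ with $\|\mathbf a\|\le r$. By Lemma~\ref{lem:strata}, these are irreducible, pairwise distinct, and of the stated dimension. The components are the maximal ones among them.

If (i) fails, then $\cC_{\mathbf a}$ is not maximal by Proposition~\ref{prop:deform}. If the second part of (ii) fails, it is not maximal by Lemma~\ref{lem:raise}. Suppose that both conditions hold and that $\cC_{\mathbf a}\subset\cC_{\tilde{\mathbf a}}$ with $\|\tilde{\mathbf a}\|\le r$. The inclusion holds factor by factor, so $|a^\rho|\le|\tilde a^\rho|$ for all $\rho$. Condition (ii) forces equality. Proposition~\ref{prop:max} now gives $\mathbf a=\tilde{\mathbf a}$.
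\end{proof}

For $t=0$, every type has at most one part and is balanced, and $\cC_{\mathbf a}$ is a product of determinantal varieties over the $D_\rho$. For a cyclic permutation group, this recovers \cite[Theorems 4.2 and 4.8]{KSS}.

At the other extreme, let $V=J_n^{\oplus d}$ and $W=J_n^{\oplus d'}$ over $\KK$, with $G=\langle1+t\rangle$. These are the spaces of signals of length $n$ with $d$ and $d'$ channels, and $t$ is the shift with zero padding. The equivariant maps are the causal convolutions, that is, the block lower triangular Toeplitz matrices.

\begin{corollary}\label{cor:causal}
For $r\le n\min(d,d')$, the variety of causal convolutions of rank at most $r$ is irreducible. It equals $\cC_a$, where $(a_1,\dots,a_n)$ is the partition of $r$ with $a_1-a_n\le1$.
\end{corollary}

\begin{proof}
For $i<j\le n$, we have $b_j-b_i=c_j-c_i=a_i-a_j$. No pair with $j>n$ is bad, since then $b_j=0$. So the stated partition is the only balanced type of size $r$.
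\end{proof}

\begin{example}
For cyclic horizontal shifts of $28\times28$ images and $r=99$, the count in \cite[Section 5]{KSS} gives more than $7\cdot10^{13}$ components. For the shift with zero padding, there is exactly one. Its type has fifteen parts equal to $4$ and thirteen parts equal to $3$. Its dimension is $15\cdot4\cdot52+13\cdot3\cdot53=5187$.
\end{example}

\subsection{Degrees}

Let $\Delta(k;d',d)$ denote the degree of the variety of complex $d'\times d$ matrices of rank at most $k$. By \cite[Example 14.4.11]{Fulton},
\[
\Delta(k;d',d)=\prod_{i=0}^{d-k-1}\frac{(d'+i)!\,i!}{(k+i)!\,(d'-k+i)!}.
\]
The degree of $\cC_{\mathbf a}$ is the product of the degrees of its factors, so we consider one factor.

\begin{theorem}\label{thm:degree}
Let $V=J_n^{\oplus d}$ and $W=J_n^{\oplus d'}$ be modules over $D$. For every type $a$,
\[
\deg\cC_a=\prod_{k=1}^n
\begin{cases}
\Delta(a_k;d',d)&\text{if }D=\KK,\\
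\Delta(a_k;d',d)^2&\text{if }\KK=\RR\text{ and }D=\CC,\\
\Delta(2a_k;2d',2d)&\text{if }\KK=\RR\text{ and }D=\HH .
\end{cases}
\]
\end{theorem}

\begin{proof}
First let $D=\KK=\CC$. We use a flag variety familiar from resolutions of affine Schubert varieties. Let $B$ parameterize the flags $0=N_0\subset\dots\subset N_n\subset W$ with $tN_k\subset N_{k-1}$ and $\dim N_k/N_{k-1}=a_k$. Choosing $N_k$ amounts to choosing a subspace of $E_k=t^{-1}(N_{k-1})/N_{k-1}$. For $k\le n$ we have $N_{k-1}\subset\ker t^{k-1}\subset tW$. This gives an exact sequence
\[
0\to\ker t\to t^{-1}(N_{k-1})\to N_{k-1}\to0 .
\]
So $E_k$ is a vector bundle of rank $d'$ with total Chern class $1$, and $B$ is a tower of Grassmann bundles.

The pairs consisting of a flag and a map $f\in\Hom(V,N_n)$ form the vector bundle $N_n^{\oplus d}$ on $B$. Its total space is irreducible of dimension $\sum a_k(d'-a_k)+d|a|=\dim\cC_a$. It maps properly to $\Hom(V,W)$. The fiber over $f\in\cC_a^\circ$ is the single flag $N_k=f(V)\cap\ker t^k$. Hence the total space maps birationally onto the cone $\cC_a$, whose degree is therefore the Segre number
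\[
\int_B\mathrm c(N_n)^{-d}=\int_B\prod_{k=1}^n\mathrm c(N_k/N_{k-1})^{-d},
\]
where $\mathrm c$ is the total Chern class. The push-forward of $\mathrm c(N_k/N_{k-1})^{-d}$ along the $k$-th Grassmann bundle is a universal polynomial in the Chern classes of $E_k$; see \cite[Chapter 14]{Fulton}. As $\mathrm c(E_k)=1$, it equals the number obtained over a point. By the case $n=1$ of the construction, that number is $\Delta(a_k;d',d)$. The projection formula gives the claim.

Now let $\KK=\RR$. The complex closure of $\cC_a$ is the closure of the image of the complexification of \eqref{eq:param}. In Jordan bases, each space in \eqref{eq:param} is the corresponding space for real modules tensored with $D$, compatibly with composition. The algebra $D\otimes_\RR\CC$ is $\CC$, $\CC\times\CC$, or $\CC^{2\times2}$. Accordingly, we obtain the complex variety $\cC_a$, the product of two copies of it, or the complex variety $\cC_{2a}$ for $2d$ and $2d'$ blocks.
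\end{proof}

The case $n=1$ gives the degree of every component for every semisimple action. The case $n=1$, $\KK=\RR$, $D=\CC$ is \cite[Conjecture 4.13]{KSS}.

\subsection{Parameterizing the components and network design}

\begin{proposition}\label{prop:network}
Let $\cC_{\mathbf a}$ be a component of $\cE^G_r(V,W)$, and let $H=\bigoplus_\rho N_{a^\rho}\otimes_{D_\rho}S_\rho$. Then $H$ is a representation of $G$ of dimension $\|\mathbf a\|\le r$. The function space of the network $V\to H\to W$ with two equivariant layers is Zariski dense in $\cC_{\mathbf a}$.
\end{proposition}

\begin{proof}
Embeddings $N_{a^\rho}\to W_\rho$ identify $H$ with a subrepresentation of $W$. By \eqref{eq:schur}, the parameterization of the network is the product of the maps \eqref{eq:param}. Now apply Lemma~\ref{lem:strata}.
\end{proof}

Thus Theorem~\ref{thm:main} lists the hidden representations that a designer has to consider. Every equivariant network of width at most $r$ has its function space in the Zariski closure of the function space of one of them, and none of them can be omitted. Unlike in the semisimple case, taking the closure is necessary.

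\begin{example}
Let $V=W=J_2\oplus J_2$ and $r=2$, so that $H=J_2$. Equivariant maps are $2\times2$ matrices over $\KK[t]/(t^2)$. For $s\ne0$, the matrix
\[
\begin{pmatrix}t&s\\0&t\end{pmatrix}=\begin{pmatrix}s\\t\end{pmatrix}\begin{pmatrix}t/s&1\end{pmatrix}
\]
factors through $H$. Its limit for $s\to0$ has image $J_1\oplus J_1$, which is not a subquotient of $H$. So the limit is not in the function space. If training data with spanning inputs are generated by this limit, the squared-error loss of the network has infimum zero and no minimizer.
\end{example}

\subsection{Two commuting unipotent transformations}

\begin{theorem}\label{thm:universal}
Let $n\ge2$, and let $X\subset\KK^n$ be the zero set of finitely many homogeneous polynomials of positive degree. Let $G$ be $\ZZ^2$, $\ZZ\times\RR$, or $\RR^2$. There are representations $V,W$ of $G$ and integers $r,l$ such that $\cE^G_r(V,W)$ is linearly isomorphic to $X\times\KK^l$.
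\end{theorem}

\begin{proof}
We may assume that all equations have the same degree $e$. Write them as $\lambda_i(\xi^{\otimes e})=0$ with linear forms $\lambda_i$ on $T=(\KK^n)^{\otimes e}$. For $\xi\in\KK^n$, define a linear map $\Phi(\xi)\colon T\to\KK^M$ as follows. It records the wedge products of $\tau\in T$ with $\xi$ in each of the $e$ tensor slots, together with the vectors $\lambda_i(\tau)\xi$. The map $\Phi(\xi)$ depends linearly on $\xi$. For $\xi\ne0$, the wedge products all vanish exactly when $\tau\in\KK\xi^{\otimes e}$. So $\Phi(\xi)$ has a non-zero kernel if and only if $\xi\in X$.

Let $R=\KK[y,z]$ and $d=n^e-1$. Identify $T$ with the space $R_d$ of forms of degree $d$. Put
\[
V=R/(y,z)^{d+1},\qquad W=(\KK^n\otimes R_{<d})\oplus\KK^M .
\]
On $\KK^n\otimes R_{<d}$, the variables act by multiplication, followed by $\Phi\colon\KK^n\otimes R_d\to\KK^M$ when degree $d$ is reached. They act by zero on $\KK^M$. This makes $W$ an $R$-module. Let $(\alpha,\beta)\in G$ act by $\exp(\alpha y+\beta z)$. Then $\Hom_G(V,W)=\Hom_R(V,W)$, and this space is isomorphic to $W$ via $f\mapsto f(1)$.

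Every non-zero submodule of $V$ meets $R_d$ non-trivially. Hence $f$ is injective if and only if its restriction to $R_d$ is. That restriction is $\Phi(\xi)$, where $\xi\in\KK^n$ is the degree-zero part of $f(1)$. The claim follows with $r=\dim V-1$ and $l=\dim W-n$.
\end{proof}

For instance, let $X$ be the cone over a smooth plane cubic. Rational maps from an affine space to the cubic are constant. So every polynomially parameterized subset of $X\times\KK^l$ lies over a single line of $X$, and not even countably many networks cover $\cE^G_r(V,W)$.

For the groups $G=G_0\times\ZZ^p\times\RR^q$ with $G_0$ compact, we thus have a dichotomy. If $p+q\le1$, then by Lemma~\ref{lem:groups}, Theorem~\ref{thm:main} describes the components for all continuous representations. If $p+q\ge2$, every cone occurs up to a linear factor.

\section{Conclusion and outlook}\label{sec:outlook}

We classified the irreducible components of the variety of rank-bounded equivariant maps for all almost semisimple actions. They correspond to tuples of balanced partitions, and each tuple prescribes the hidden layer of a network that is dense in its component.

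Several questions remain. We computed degrees only when the Jordan blocks within each factor of \eqref{eq:schur} have the same size. For $t\ne0$, we did not determine the singular loci or the squared-error degrees, which \cite{KSS} treats for cyclic permutation groups. It would also be interesting to let the semisimple part of the group rescale $t$ instead of commuting with it, as happens for the affine group of the line.

\end{document}
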